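# A Square-Root Law for Marginal Augmentation in Balanced Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

Marginal augmentation is known to be no slower than the algorithm it modifies, but this does not say how slow it can be. We study that question for the sampler with a full matrix working parameter that van Dyk and Meng recommended for Gaussian mixed-effects models, under their diffuse prior. Consider a balanced design with $m$ groups and $q$ random effects per group, where $m/q$ exceeds an absolute constant. If the residual variance is known, the relaxation time is at most $C\sqrt{m(q+\log m)}$ for *every* dataset, with $C$ an absolute constant. If it is unknown, and there are $\nu\ge m/2$ residual degrees of freedom and a positive residual sum of squares, the bound holds with an additional factor $\exp(Cqm/\nu)$. For fixed $q$ the exponent $1/2$ cannot be improved, whereas the standard and the recentered Gibbs samplers have worst-case relaxation time at least $m$. The proof identifies the sampler with a product of independent random matrices acting on subspaces. It also gives a mixing bound, free of the ambient dimension, for any such product whose factors have smooth positive densities and bounded Fisher information for plane rotations.

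**Key Words:** Data augmentation; Gibbs sampler; Hierarchical models; Parameter expansion; Products of random matrices; Rate of convergence; Working parameter.

## 1. MARGINAL AUGMENTATION AND THE WORST DATASET

Suppose we wish to sample from the posterior distribution of $\theta=(\beta,\xi,\sigma^2,T)$ in the model

$$y_i=X_i\beta+Z_i\xi+Z_ib_i+e_i,\qquad b_i\sim \mathrm N_q(0,T),\quad e_i\sim \mathrm N(0,\sigma^2I_{n_i}),\qquad i=1,\dots,m, \tag{1.1}$$

where the $b_i$ and $e_i$ are independent, $\beta\in\mathbb R^p$, and the prior is $p(\beta,\xi,\log\sigma,T)\propto|T|^{-1/2}$. Van Dyk and Meng (2001, sec. 8) applied the marginal augmentation method of Meng and van Dyk (1999) and Liu and Wu (1999) to this problem. With an unrestricted $q\times q$ working parameter $\Upsilon$, their iteration is as follows.

**Step 1:** Draw $b_1,\dots,b_m$ from their conditional posterior given $\theta$.

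**Step 2:** Draw $(\sigma^2,\beta,\tilde\xi,\Upsilon)$ from the posterior of the linear regression $y_i=X_i\beta+Z_i\tilde\xi+Z_i\Upsilon b_i+e_i$, under a prior flat in $\log\sigma$ and the coefficients. Draw $\tilde T^{-1}\sim\text{Wishart}_{m-q-1}[\{\sum_i(b_i-\bar b)(b_i-\bar b)^\top\}^{-1}]$ and $\gamma\sim\mathrm N(\bar b,\tilde T/m)$. Set $\xi=\tilde\xi+\Upsilon\gamma$ and $T=\Upsilon\tilde T\Upsilon^\top$.

We call this the *marginal sampler*. When $\sigma^2$ is known, its draw is omitted.

The attraction of this sampler was its reliability. Each competitor in van Dyk and Meng's experiments failed on some dataset, and it did not. Their theoretical support, however, came from the rates of the corresponding EM algorithms. Hobert and Marchev (2008) and Khare and Hobert (2011) later proved general orderings in favor of marginal augmentation, but an ordering does not bound the rate.

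Quantitative results for Gibbs samplers in hierarchical models include those of Rosenthal (1995), Qin and Hobert (2022), and Yang and Rosenthal (2023), which concern scalar random effects under conditions on the data or the group sizes. Ascolani and Zanella (2024) obtained bounded mixing times as $m\to\infty$, for fixed $q$ and data generated from an interior parameter value. The troublesome datasets are those that make $T$ nearly singular; see Gelman, van Dyk, Huang, and Boscardin (2008). To our knowledge, no earlier bound for the marginal sampler is uniform over datasets.

Call the design *balanced* if $Z_i^\top Z_i$ is the same nonsingular matrix for all $i$, $Z_i^\top X_i=0$ for all $i$, and $\sum_iX_i^\top X_i$ is nonsingular ($p=0$ is allowed). A linear change of the random effects, under which all the samplers we consider are equivariant, gives $Z_i^\top Z_i=I_q$. Put $N=m-1$, and let the $m\times N$ matrix $H$ have orthonormal columns orthogonal to the vector of ones. The between-group contrasts form the $N\times q$ matrix

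$$Y=H^\top(Z_1^\top y_1,\dots,Z_m^\top y_m)^\top .$$

Let $R$ be the residual sum of squares when $\beta$ and a separate coefficient of $Z_i$ for each group are fitted. It has $\nu=\sum_in_i-mq-p$ degrees of freedom.

For a data augmentation algorithm with latent variable $\mathcal E$ and geometric rate $\lambda$, the *relaxation time* $t_{\rm rel}=1/(1-\lambda)$ satisfies

$$\frac1{t_{\rm rel}}=\inf_f\frac{\mathrm E[\operatorname{var}(f(\theta)\mid\mathcal E)]}{\operatorname{var}f(\theta)}=\inf_f\frac{\mathrm E[\operatorname{var}(f(\mathcal E)\mid\theta)]}{\operatorname{var}f(\mathcal E)}, \tag{1.2}$$

with all moments taken under the posterior (Liu, Wong, and Kong 1994). Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Theorem 1.** *There are absolute constants $C_0$ and $C$ such that the marginal sampler has the following properties for every balanced design with $m\ge C_0q$.*

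*(a) Let $\sigma^2$ be known. For every dataset,*

$$t_{\rm rel}\le C\sqrt{m(q+\log m)}.$$

*From any starting value with $T$ positive definite, the total variation distance to the posterior is at most $\delta\in(0,1)$ after $C\sqrt{m(q+\log m)}\,\log(m/\delta)$ iterations. If*

$$D\equiv1-\frac{N\sigma^2}{\lambda_{\min}(Y^\top Y)}\ \ge\ C\sqrt{\frac{q+\log m}{m}},$$

*then $\sqrt{m(q+\log m)}$ can be replaced by $1/D$ in both bounds.*

*(b) Let $\sigma^2$ be unknown and $\nu\ge m/2$. For every dataset with $R>0$,*

$$t_{\rm rel}\le Ce^{Cqm/\nu}\sqrt{m(q+\log m)}.$$

The exponential factor is bounded by an absolute constant if, for example, every $n_i\ge2q$ and $p\le mq/2$. The quantity $D$ estimates the smallest coefficient of determination of the random effects. Thus, with known $\sigma^2$ and $D$ bounded away from zero, the relaxation time does not grow with $m$ or $q$ once $m/q$ is large.

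The next result compares the marginal sampler with the *standard* sampler, whose latent variables are the $b_i$, and the *recentered* sampler of Gelfand, Sahu, and Carlin (1995), whose latent variables are the $\xi+b_i$.

**Theorem 2.** *Consider either setting of Theorem 1.*

*(a) For each $q$ there is $c_q>0$ such that, for all sufficiently large $m$, the marginal sampler has $t_{\rm rel}\ge c_q\sqrt m$ on some dataset.*

*(b) The standard and the recentered samplers have $t_{\rm rel}\ge m$ whenever $\operatorname{rank}(Y)<q$.*

Section 2 rewrites the marginal sampler as a product of random matrices. Section 3 gives a general mixing bound for such products, and Section 4 collects the estimates that remove its dependence on the data. Sections 5 and 6 prove the two parts of Theorem 1, and Section 7 proves Theorem 2. Section 8 discusses what remains open. Two calculations are placed in the Appendix.

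## 2. THE SAMPLER AS A PRODUCT OF RANDOM MATRICES

We write $G$ for a matrix of independent standard normal variables, whose size is determined by the context. The orthogonal projections onto a subspace $\mathcal E$ and onto $\mathcal E^\perp$ are $P_{\mathcal E}$ and $Q_{\mathcal E}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Let $s_1\ge\dots\ge s_q$ be the singular values of $Y/\sigma$, and define the $N\times N$ matrices

$$S=\operatorname{diag}(s_1,\dots,s_q,0,\dots,0),\qquad M=S+G.$$

Note that $M^\top$ has the same distribution as $M$. Let $K$ be the Markov kernel $\mathcal E\mapsto M\mathcal E$ on subspaces of $\mathbb R^N$.

**Lemma 1.** *Let $\mathcal E$ be the column space of $B=H^\top(b_1,\dots,b_m)^\top$. The marginal sampler is the data augmentation algorithm with latent variable $\mathcal E$. When $\sigma^2$ is known, the successive values of $\mathcal E$ form, after a fixed rotation of $\mathbb R^N$, a Markov chain with kernel $K^2$.*

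**Proof:** Integrating out $(\beta,\xi,\bar b)$ leaves the posterior density

$$p(\sigma^2,T,B)\propto\sigma^{-\nu-Nq-2}|T|^{-(N+1)/2}\exp\Big\{-\frac{R+\|Y-B\|_F^2}{2\sigma^2}-\frac12\operatorname{tr}(T^{-1}B^\top B)\Big\}.$$

Let $\Phi$ be an orthonormal basis of $\mathcal E$, and substitute $B=\Phi V^\top$ and $T=VW^{-1}V^\top$. With the uniform measure on $\mathcal E$, the two Jacobians are $|\det V|^{N-q}$ and $|\det V|^{q+1}|W|^{-q-1}$. All powers of $\det V$ cancel. Hence, given $\mathcal E$,

$$\sigma^2=\frac{R+\|Q_{\mathcal E}Y\|_F^2}{\chi^2_{\nu+q(N-q)}},\qquad V=Y^\top\Phi+\sigma G,\qquad W\sim\text{Wishart}_{N-q}(I_q),\qquad T=VW^{-1}V^\top, \tag{2.1}$$

where the chi-square variable, $G$, and $W$ are independent. These are the draws of Step 2, with $V=\Upsilon B^\top\Phi$. Given $(\sigma^2,T)$, Step 2 also draws $\beta$ and $\xi$ from their conditional posterior, which does not involve $B$. In particular, it draws $\xi$ from $\mathrm N(m^{-1}\sum_iZ_i^\top y_i,(T+\sigma^2I)/m)$. This proves the first assertion.

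Now pad $Y$ with zero columns to a square matrix $\bar Y$, and let $\bar M$ and $\bar M'$ be independent copies of $\bar Y/\sigma+G$. We may take $V/\sigma$ to be the first $q$ rows of $\bar M^\top\Phi$, and $W$ to be the Gram matrix of the remaining block. If $\Psi$ is an orthonormal basis of $\bar M^\top\mathcal E$, its first $q$ rows $\Psi_1$ satisfy

$$\Psi_1\Psi_1^\top=V(V^\top V+\sigma^2W)^{-1}V^\top=T(T+\sigma^2I)^{-1}\equiv\Pi .$$

Step 1 draws the new $B$ as $Y\Pi+\sigma G\Pi^{1/2}$. Since $\Psi_1$ is $\Pi^{1/2}$ times an orthogonal matrix, the column space of this $B$ is distributed as that of $\bar M'\Psi=Y\Psi_1/\sigma+G$. The new subspace is therefore distributed as $\bar M'\bar M^\top\mathcal E$. A singular value decomposition of $\bar Y$ completes the proof. □

For a subspace $\mathcal E$ of any dimension, let $\Lambda(\mathcal E)$ be the leading $q\times q$ block of $SQ_{\mathcal E}S$. This is the matrix of sums of squares that $\mathcal E$ leaves unexplained.

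**Lemma 2.** *On subspaces of dimension $j$, the kernel $K$ is reversible. Its unique invariant distribution $\mu_j$ has density proportional to $\exp\{-\operatorname{tr}\Lambda(\mathcal E)/2\}$ with respect to the uniform measure.*

**Proof:** In terms of orthonormal bases $\Phi$ and $\Psi$ of the old and new subspaces, the transition density is proportional to

$$e^{-\|S\Phi\|_F^2/2}\int_{\mathbb R^{j\times j}}|\det A|^{N-j}\exp\{-\tfrac12\|A\|_F^2+\operatorname{tr}(A^\top\Psi^\top S\Phi)\}\,dA .$$

The integral is positive and symmetric in $(\Phi,\Psi)$, and $\|S\Phi\|_F^2=\operatorname{tr}S^2-\operatorname{tr}\Lambda$. □

Thus $K$ is a noisy power method in the sense of Hardt and Price (2014). A related sampler, based on a change of normalization of a low-rank matrix, was proposed for cointegration by Koop, León-González, and Strachan (2010).

## 3. ROTATIONS AND AN INFORMATION BOUND

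Under mild conditions, products of independent, identically distributed matrices forget their starting direction exponentially fast (Bougerol and Lacroix 1985). Quantitative results on their singular values and Lyapunov exponents have been obtained by Bednarski, DeWitt, and Quas (2025) and Drogin (2026). We borrow from this literature the reduction to a circle of subspaces (e.g., Lessa 2021). Fisher information enters the subject in a different way in Bedrossian, Blumenthal, and Punshon-Smith (2022). Our other tool is the invariant seminorm of Douglas (1931).

Let $O_\psi$ denote rotation through the angle $\psi$. The Fisher information of an angle with density $\pi$ is $\int\pi'^2/\pi$.

**Lemma 3.** *Let $A_1,\dots,A_t$ be fixed invertible $2\times2$ matrices. Let $\psi_1,\dots,\psi_t$ be independent angles with positive $C^1$ densities and Fisher informations $J_1,\dots,J_t$. Put $g=A_tO_{\psi_t}\cdots A_1O_{\psi_1}$. For any two lines $x,x'$ through the origin and any $1\le i<k\le t$, the distributions of $gx$ and $gx'$ are within total variation distance*

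$$J_i^{1/2}J_k^{1/4}\prod_{i<l<k}\Big(\frac{J_l}{J_l+4}\Big)^{1/2}.$$

**Proof:** Expand a function on lines as $h(\phi)=\sum_l\hat h_le^{2\mathrm il\phi}$, and put $[h]^2=\sum_l|l||\hat h_l|^2$. By Parseval's identity, $[h]^2$ is a constant multiple of

$$\iint\frac{\{h(\phi)-h(\phi')\}^2}{\sin^2(\phi-\phi')}\,d\phi\,d\phi' .$$

At unit vectors $v$ and $v'$, a matrix $A$ multiplies $d\phi$ by $|\det A|/|Av|^2$ and multiplies $\sin^2(\phi-\phi')$ by $(\det A)^2/(|Av|^2|Av'|^2)$. Hence $[h\circ A]=[h]$.

Averaging over a rotation with information $J$ multiplies $\hat h_l$ by $\mathrm Ee^{2\mathrm il\psi}=\rho_le^{\mathrm i\omega_l}$, where $\rho_l\ge0$. Integration by parts and the Cauchy–Schwarz inequality give

$$4l^2\rho_l^2\le J\,\mathrm E\sin^2(2l\psi-\omega_l)\le J(1-\rho_l^2),$$

so $\rho_l^2\le J/(J+4l^2)$. Consequently the averaged function $\bar h$ satisfies

$$[\bar h]\le\tfrac12J^{1/4}\sup|h|,\qquad[\bar h]\le\Big(\frac J{J+4}\Big)^{1/2}[h],\qquad\sup\bar h-\inf\bar h\le2\sum_{l\ne0}\rho_l|\hat h_l|\le2J^{1/2}[h].$$

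For $0\le h\le1$, compute $\mathrm Eh(gx)$ by averaging over $\psi_t,\dots,\psi_1$ in turn. Use the first inequality at $k$, the second between $k$ and $i$, and the third at $i$. The other steps do not enlarge the range of the function. □

Call two $j$-dimensional subspaces *adjacent* if their intersection has dimension $j-1$. By exchanging basis vectors, we can join any two $j$-dimensional subspaces by at most $j$ adjacent pairs.

Let $\mathcal E_0$ and $\mathcal E_0'$ be adjacent, and let $\mathcal E_k$ and $\mathcal E_k'$ be their images under $M_k\cdots M_1$. Put $\mathcal L_k=\mathcal E_k\cap\mathcal E_k'$. Let the $N\times2$ matrix $\Gamma_k$ be an orthonormal basis of the plane $(\mathcal E_k+\mathcal E_k')\cap\mathcal L_k^\perp$, chosen as a measurable function of that plane. Define

$$U_k=Q_{\mathcal L_k}M_k\Gamma_{k-1},\qquad g=(\Gamma_t^\top U_t)\cdots(\Gamma_1^\top U_1).$$

Then, for two lines $x,x'$ determined at time zero,

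$$\mathcal E_t=\mathcal L_t+\Gamma_tgx,\qquad\mathcal E_t'=\mathcal L_t+\Gamma_tgx'. \tag{3.1}$$

**Theorem 3.** *Let $M_1,M_2,\dots$ be independent $N\times N$ random matrices with positive $C^1$ densities $p_1,p_2,\dots$. Suppose that for every $k$, and for the rotations $O_\psi$ in every plane of $\mathbb R^N$,*

$$\mathrm E\Big\{\frac{\partial}{\partial\psi}\log p_k(M_kO_\psi)\Big|_{\psi=0}\Big\}^2\le J .$$

*Then for $t\ge2$, the images of any two $j$-dimensional subspaces under $M_t\cdots M_1$ have distributions within total variation distance $jJ^{3/4}\{J/(J+4)\}^{(t-2)/2}$.*

**Proof:** It suffices to prove the bound without the factor $j$ for adjacent subspaces. At step $k$, reveal only the orbit of $M_k$ under right multiplication by the rotations in the plane of $\Gamma_{k-1}$. Such a rotation replaces $U_k$ by $U_kO_\psi$ and leaves $(\mathcal L_k,\Gamma_k)$ unchanged. Later orbits therefore carry no information about the position within this one.

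Given all the orbits, $g$ has the form in Lemma 3. Rotations preserve Lebesgue measure, so the conditional density on the $k$th orbit is proportional to $p_k$. Its information $J_k$ thus has expectation at most $J$, given the earlier orbits. Apply (3.1) and Lemma 3 with $i=1$ and $k=t$. Each factor of the bound is concave and increasing, so Jensen's inequality finishes the proof. □

For $M=S+G$ we may take $J=s_1^2+s_2^2$. This is unbounded over datasets, so Theorem 1 needs a further idea. We shall show that when the information along a trajectory is large, so is $|\det g|$. One singular value of $g$ can be bounded independently of the data. A large determinant then forces $g$ to pull the two subspaces together.

## 4. ESTIMATES THAT DO NOT DEPEND ON THE DATA

From now on $m\ge C_0q$. The constants denoted by $C$ are valid for all sufficiently large $C_0$, which is chosen last. We use the standard fact that each extreme singular value of an $n\times q$ matrix $G$, $n\ge q$, lies within $\sqrt q+\sqrt{2u}$ of $\sqrt n$, except with probability at most $2e^{-u}$ (Davidson and Szarek 2001).

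**Lemma 4.** *If $\mathcal E\sim\mu_q$, then for every $S$ and every $u\ge q$,*

$$\Pr\{\|\Lambda(\mathcal E)\|>N+C(\sqrt{uN}+u)\}\le Ce^{-u}.$$

The proof is in Part I of the Appendix.

The next lemma controls growth in the directions transverse to the chain. Identify $\mathbb R^q$ with the first $q$ coordinates of $\mathbb R^N$. For $v\perp\mathcal E$, let $\alpha(v)$ be the squared length of the projection of $v$ onto $Q_{\mathcal E}\mathbb R^q$.

**Lemma 5.** *Let $\dim\mathcal E=q$, and let $v\perp\mathcal E$ be a unit vector. Put $\mathcal E^+=M\mathcal E$ and $v^+=Q_{\mathcal E^+}Mv$. Given $\mathcal E^+$, the variables $\alpha(v^+)$ and $|v^+|^2-\alpha(v^+)$ are independent, with distributions $\chi^2_q(\delta)$ and $\chi^2_{N-2q}$. The noncentrality parameter satisfies*

$$\delta\le|Sv|^2\le\|\Lambda(\mathcal E)\|\,\alpha(v). \tag{4.1}$$

*Consequently, for any $v\perp\mathcal E$ and any $\epsilon\ge\sqrt{q/N}$,*

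$$\mathrm E\{\alpha(v^+)+\epsilon|v^+|^2\}\le(1+\epsilon)\max\{\|\Lambda(\mathcal E)\|,N\}\,\{\alpha(v)+\epsilon|v|^2\}. \tag{4.2}$$

**Proof:** The vector $Gv$ is independent of the restriction of $G$ to $\mathcal E$. Given $\mathcal E^+$, therefore, $v^+$ is normal on $(\mathcal E^+)^\perp$ with identity covariance and mean $Q_{\mathcal E^+}Sv$. This mean lies in $Q_{\mathcal E^+}\mathbb R^q$, which almost surely has dimension $q$.

The component of $v$ orthogonal to $Q_{\mathcal E}\mathbb R^q$ is orthogonal to $\mathbb R^q$, so $S$ annihilates it. Since $\|SQ_{\mathcal E}\|^2=\|\Lambda(\mathcal E)\|$, we obtain (4.1). For unit $v$, the left side of (4.2) equals $(1+\epsilon)\mathrm E\delta+q+\epsilon(N-q)$. Now use $q\le N\epsilon^2$. □

The last estimate is needed only when $\sigma^2$ is unknown. Let $u_j$ be the mean of $\operatorname{tr}\Lambda$ under $\mu_j$.

**Lemma 6.** *For every $Y$, $u_{q+1}$ is a nondecreasing function of $\sigma^{-2}$, and $u_{q+1}\le q(N-q)$. Moreover, $|u_q-u_{q+1}|$ and the standard deviation of $\operatorname{tr}\Lambda$ under $\mu_q$ are at most $C\sqrt{qN}$.*

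The proof is in Part II of the Appendix.

## 5. APPLICATION: KNOWN RESIDUAL VARIANCE

We now prove Theorem 1(a). Put

$$\epsilon=\sqrt{(q+\log N)/N},$$

which is as small as we wish when $C_0$ is large. Call an event *negligible* if its probability is at most $CN^{-3}$.

Let $t\le N^2$, and let $M_0,\dots,M_{t+1}$ be independent copies of $M$. Start from two adjacent $q$-dimensional subspaces. Let $\mathcal E_0$ and $\mathcal E_0'$ be their images under $M_0$, and continue with the notation of Section 3. Write $\mathbf M=M_t\cdots M_1$. Fix a function $0\le f\le1$, and put $h=Kf$. Our goal is to show that, for suitable $t$,

$$|\mathrm E\{h(\mathcal E_t)-h(\mathcal E_t')\}|\le CN^{-3}. \tag{5.1}$$

### 5.1 A Subspace of Slow Growth

Draw $\mathcal F_t\sim\mu_q$ independently of the matrices, and set $\mathcal F_{k-1}=M_k^\top\mathcal F_k$. This is a stationary chain with kernel $K$, running backward in time. The complements $\mathcal S_k=\mathcal F_k^\perp$ satisfy $M_k\mathcal S_{k-1}=\mathcal S_k$. By Lemma 4 with $u=q+6\log N$, outside a negligible event,

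$$\|\Lambda(\mathcal F_k)\|\le Ne^{C\epsilon},\qquad0\le k\le t. \tag{5.2}$$

The transpose of $\mathbf M:\mathcal S_0\to\mathcal S_t$ is $Q_{\mathcal F_0}M_1^\top\cdots Q_{\mathcal F_{t-1}}M_t^\top$. Iterate (4.2) for each member of an orthonormal basis of $\mathcal S_t$, discarding a trajectory as soon as (5.2) fails. The squared Frobenius norm of this map then has expectation, restricted to the event (5.2), at most $(2N/\epsilon)(Ne^{C\epsilon})^t$. By Markov's inequality, outside a negligible event,

$$|\mathbf Mw|\le\Sigma|w|\quad\text{for all }w\in\mathcal S_0,\qquad\text{where }\Sigma^2=N^5(Ne^{C\epsilon})^t. \tag{5.3}$$

Next we show that $\mathcal E_0$ and $\mathcal E_0'$ are not too close to $\mathcal S_0$. Write $\mathcal E_0$ as the column space of $M_0\Phi$, with $\Phi$ orthonormal, and let $\Psi_k$ be an orthonormal basis of $\mathcal F_k$. Since $\mathcal F_0$ is independent of $M_0$, the $q\times q$ matrix $\Psi_0^\top M_0\Phi$ is conditionally a fixed matrix plus $G$.

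Each of its rows is within distance $\delta$ of the span of the others with probability at most $\delta$. Its least singular value is at least $q^{-1/2}$ times the smallest of these distances. That singular value therefore exceeds $N^{-5}$ outside a negligible event. Also, by (5.2), $\|Q_{\mathcal F_0}M_0\Phi\|\le\|\Lambda(\mathcal F_0)\|^{1/2}+\|M_0-S\|\le N$ outside a negligible event. The same argument applies to $\mathcal E_0'$, and we obtain

$$|Q_{\mathcal F_0}e|\le N^6|P_{\mathcal F_0}e|\qquad\text{for all }e\in\mathcal E_0\cup\mathcal E_0'. \tag{5.4}$$

Assume (5.2)–(5.4). Choose unit vectors $v\in\mathcal E_0\cap\mathcal L_0^\perp$ and $w\in(\mathcal E_0+\mathcal E_0')\cap\mathcal S_0$; the latter exists by a count of dimensions. By (5.4),

$$\operatorname{dist}(w,\mathcal E_0)\ge\frac1{2N^6},\qquad\mathcal E_0'=\mathcal L_0+\mathbb R(v+\eta w)\quad\text{for some }|\eta|\le2N^6. \tag{5.5}$$

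The bound on $\eta$ holds because $v$ and $v+\eta w$ have the same projection onto $\mathcal F_0$.

Put $d_t=\operatorname{dist}(\mathbf Mv,\mathcal L_t)$. Then $\mathcal E_t$ has an orthonormal basis that becomes a basis of $\mathcal E_t'$ when

$$w_t=\eta\,\mathbf Mw/d_t\in\mathcal S_t$$

is added to its last column. The images of these two bases under $M_{t+1}$ are normal matrices with $N$ independent rows. In Frobenius norm, their means differ by $|Sw_t|$, which is at most $\sqrt{2N}|w_t|$ by (5.2). Their row covariance matrices differ by at most $2|w_t|+|w_t|^2$. If $|w_t|\le1/4$, their Kullback–Leibler divergence is therefore at most $CN|w_t|^2$. Pinsker's inequality gives

$$|h(\mathcal E_t)-h(\mathcal E_t')|\le C\sqrt N|w_t|\le CN^7\,\Sigma/d_t, \tag{5.6}$$

and the first inequality is trivial if $|w_t|>1/4$.

### 5.2 Either Rotation or Contraction

Set

$$J=C_1N\epsilon,\qquad t=\lceil30J\log N\rceil,$$

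where the absolute constant $C_1\ge1$ is chosen below. For large $C_0$ we have $J\le N$ and $t\le N^2$.

Given the past and $\mathcal L_k$, the two columns of $U_k$ are independent normal vectors on $\mathcal L_k^\perp$, with identity covariance. This space has dimension $n=N-q+1$. The mean of $U_k$ is $\bar U_k=Q_{\mathcal L_k}S\Gamma_{k-1}$. Let $r_k=\|\bar U_k\|_F$.

Let $\mathcal G$ be the $\sigma$-field generated by $M_0$, the subspaces $\mathcal L_k$, and the orbits $\{U_kO_\psi:\psi\in\mathbb R\}$ for $k\le t$. As in the proof of Theorem 3, the positions within the orbits are independent given $\mathcal G$. With a suitable origin, the $k$th has density proportional to $\exp(\kappa_k\cos\psi)$, where

$$\kappa_k=\max_\psi\operatorname{tr}(\bar U_k^\top U_kO_\psi)\le r_k^2+r_k|\zeta_k|$$

and $\zeta_k$ is standard bivariate normal. Its Fisher information is $\kappa_k\mathrm E\cos\psi\le\kappa_k$.

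Let $\mathcal A\in\mathcal G$ be the event that $\kappa_k\le2J$ for at least $t/2$ indices. On $\mathcal A$, apply Lemma 3 between the first and last such indices. This gives

$$\big|\mathrm E[\{h(\mathcal E_t)-h(\mathcal E_t')\}1_{\mathcal A}]\big|\le2J(1+2/J)^{1-t/4}\le CN^{-3}. \tag{5.7}$$

To treat $\mathcal A^c$, we use the inequality

$$\mathrm E\{1/\chi^2_n(\delta)\}\le1/(n-4+\delta),\qquad n>4.$$

To verify it, write the left side as $e_n=\mathrm E\{1/(n-2+2P)\}$, where $P$ is Poisson with mean $\delta/2$. Then $1=(n-4)e_{n-2}+\delta e_n$ and $e_{n-2}\ge e_n$.

One column of $\bar U_k$ has squared length at least $r_k^2/2$. Apply Gram–Schmidt orthogonalization to $U_k$, beginning with that column. Conditionally on the past and $\mathcal L_k$, we find

$$\mathrm E\,\frac1{\det(U_k^\top U_k)}\le\frac1{(n-5)^2\{1+r_k^2/(2N)\}}.$$

Since $(\det g)^2=\prod_k\det(U_k^\top U_k)$, Markov's inequality shows that, outside a negligible event,

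$$(\det g)^2\ge N^{-3}(n-5)^{2t}\prod_{k=1}^t\Big(1+\frac{r_k^2}{2N}\Big).$$

Outside another negligible event, $|\zeta_k|^2\le J$ for all $k$. On $\mathcal A^c$, more than $t/2$ indices then have $r_k^2>J$. Because $1+J/(2N)\ge e^{C_1\epsilon/4}$ and $n-5\ge Ne^{-C\epsilon}$,

$$|\det g|\ge N^{t-2}\exp\{(C_1/16-C)\epsilon t\}. \tag{5.8}$$

The area spanned by $\mathbf Mv$ and $\mathbf Mw$ modulo $\mathcal L_t$ equals $|\det g|\operatorname{dist}(w,\mathcal E_0)$. It is also at most $d_t\Sigma$. By (5.5), therefore, $d_t\ge|\det g|/(2N^6\Sigma)$. Substituting this and (5.8) into (5.6) gives

$$|h(\mathcal E_t)-h(\mathcal E_t')|\le CN^{20}\exp\{(C-C_1/16)\epsilon t\}$$

on $\mathcal A^c$, outside a negligible event. The constant $C$ does not depend on $C_1$, so we may choose $C_1$ with $C_1/16\ge C+1$. Since $\epsilon t\ge30\log N$, this bound and (5.7) prove (5.1).

Summing over at most $q$ adjacent pairs shows that the distributions $K^{t+2}(\mathcal E,\cdot)$ are within $1/N$ of one another in total variation. By submultiplicativity, $K^{l(t+2)}(\mathcal E,\cdot)$ is within $N^{-l}$ of $\mu_q$ for every $l$. Reversibility and the spectral theorem then bound the norm of $K$ on mean-zero functions by $N^{-1/(t+2)}$. By Lemma 1,

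$$t_{\rm rel}\le Ct/\log N, \tag{5.9}$$

and $C(t/\log N)\log(m/\delta)$ iterations suffice for accuracy $\delta$. Since $t/\log N\le C\sqrt{m(q+\log m)}$, the first two assertions of Theorem 1(a) follow.

### 5.3 Data Away From the Boundary

Suppose $D=1-N/s_q^2>0$. The singular values of $A_k=\Psi_k^\top M_k\Psi_{k-1}$ are those of $M_k^\top\Psi_k=S\Psi_k+G$. The least squared singular value of $S\Psi_k$ is at least $s_q^2-\|\Lambda(\mathcal F_k)\|$. Treat the first $q$ and the last $N-q$ rows of $S\Psi_k+G$ separately. Outside a negligible event, for every $k\le t$,

$$\lambda_{\min}(A_k^\top A_k)\ge\big(s_q^2-Ne^{C\epsilon}-Cs_q\sqrt N\epsilon\big)+N(1-C\epsilon)\ge s_q^2e^{-C\epsilon}.$$

Now $\Psi_t^\top\mathbf M=A_t\cdots A_1\Psi_0^\top$. By (5.4), every $e\in v+\mathcal L_0$ has $|\Psi_0^\top e|\ge1/(2N^6)$. Hence $d_t\ge(s_q^2e^{-C\epsilon})^{t/2}/(2N^6)$.

If $D$ exceeds a sufficiently large multiple of $\epsilon$, the right side of (5.6) is therefore at most $CN^{16}e^{-Dt/4}$. So (5.1) holds with $t=\lceil80D^{-1}\log N\rceil$, and the argument leading to (5.9) completes the proof of Theorem 1(a). □

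## 6. APPLICATION: UNKNOWN RESIDUAL VARIANCE

Let $z=\log\sigma^{-2}$. Theorem 1(a) holds uniformly in $z$, so applying (1.2) conditionally on $z$ gives

$$\mathrm E[\operatorname{var}(f(\mathcal E)\mid\theta)]\ge\frac{c\,\mathrm E[\operatorname{var}(f(\mathcal E)\mid z)]}{\sqrt{m(q+\log m)}}. \tag{6.1}$$

To prove Theorem 1(b), it remains to show that the two-step Gibbs sampler for $(z,\mathcal E)$ has relaxation time at most $Ce^{Cqm/\nu}$.

Put $a=\{\nu+q(N-q)\}/2$. By the proof of Lemma 1,

$$p(z,\mathcal E)\propto\exp\{az-e^z(R+\|Q_{\mathcal E}Y\|_F^2)/2\}. \tag{6.2}$$

Let $\pi$ be the marginal density of $z$, and let $\Delta=C\sqrt{qN}$ be the bound in Lemma 6. Then $(\log\pi)'=a-e^zR/2-u_q/2$ is within $\Delta$ of

$$\varphi(z)=a-e^zR/2-u_{q+1}/2 .$$

By Lemma 6, $\varphi$ is strictly decreasing and has a zero $z_0$, at which $e^{z_0}R\ge\nu$. Therefore

$$|\varphi(z)|\ge\frac R2|e^z-e^{z_0}|\ge\frac\nu4\min(|z-z_0|,1).$$

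Let $\delta=8\Delta/\nu$. This is at most one because $\nu\ge m/2$ and $C_0$ is large. Moving away from $z_0$, the function $\log\pi$ rises at rate at most $\Delta$ for a distance $\delta$, and then falls at rate at least $\Delta$. Thus, whenever $z$ lies between $z_0$ and $z'$,

$$\pi(z')\le\pi(z)\exp(2\Delta\delta-\Delta|z'-z|).$$

Integrating over $z'$ shows that the distribution function $F$ of $\pi$ satisfies

$$\pi\ge\iota\min(F,1-F),\qquad\iota=\Delta e^{-2\Delta\delta}. \tag{6.3}$$

The score of $p(\mathcal E\mid z)$ with respect to $z$ is $-(\operatorname{tr}\Lambda-u_q)/2$. Its standard deviation is at most $\Delta/2$. Hence the transition distributions of the $z$ chain from two points within $1/\Delta$ of each other differ by at most $1/4$ in total variation.

We now use a standard conductance bound. Suppose that a positive semidefinite reversible kernel on the line has an invariant density with $\pi\ge\iota\min(F,1-F)$. Suppose also that its transition distributions from points within distance $d$ differ by at most $1/2$. Then its spectral gap is at least $c\min(1,\iota d)^2$. [See Bobkov and Houdré (1997) for the isoperimetric inequality implied by (6.3), and Lovász (1999) or Andrieu, Lee, Power, and Wang (2024) for the passage to the gap.]

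Here the bound is $ce^{-4\Delta\delta}\ge ce^{-Cqm/\nu}$. Together with (6.1) and (1.2), this proves Theorem 1(b). □

## 7. LOWER BOUNDS AND COMPARISONS

### 7.1 A Dataset That Requires Order $\sqrt m$ Iterations

To prove Theorem 2(a), fix $q$ and let the only nonzero entry of $Y$ be $Y_{11}=\sqrt N$. If $\sigma^2$ is known, choose units so that it equals one, and put $\kappa=0$. Otherwise take $R=2a-N$ and put $\kappa=N/(2a)$, which is at most $3/4$ for large $N$.

Let $x=(P_{\mathcal E})_{11}$. Under the uniform measure, $x$ is Beta$(q/2,(N-q)/2)$. By Lemma 2 or (6.2), its posterior density is proportional to

$$x^{q/2-1}(1-x)^{-q/2-1}\exp\Big\{-\frac N2\sum_{l\ge2}(1-\kappa^{l-1})\frac{x^l}l\Big\}.$$

Along any subsequence on which $\kappa$ converges, dominated convergence shows that $\sqrt Nx$ converges, with all its moments, to a nondegenerate limit. Hence $\operatorname{var}\sqrt x\ge c_qN^{-1/2}$.

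One application of $K$ changes $x$ to $x^+$, where

$$\frac{x^+}{1-x^+}=\frac{|\sigma^{-1}\sqrt{Nx}\,e+\zeta|^2}{\chi^2_{N-q}},$$

$e$ is a unit vector, and $\zeta\sim\mathrm N_q(0,I)$. The function $u\mapsto u/\sqrt{1+u^2}$ is 1-Lipschitz and differs from $u\ge0$ by at most $u^3$. Therefore

$$|\sqrt{x^+}-\sqrt x|\le\sqrt x\,\Big|\frac{\sqrt N}{\sigma\chi_{N-q}}-1\Big|+\frac{|\zeta|}{\chi_{N-q}}+x^{3/2}.$$

When $\sigma^2$ is unknown, (2.1) gives $\sigma^{-2}=\chi^2_{2a}/\{2a(1-\kappa x)\}$. In both settings, then, the right side is $O(N^{-1/2})$ in $L^2$.

Given $\sigma$, one iteration consists of two stationary applications of $K$. The mean squared change of $\sqrt x$ in an iteration is thus $O(N^{-1})$. Dividing by $\operatorname{var}\sqrt x$ gives $1/t_{\rm rel}=O(N^{-1/2})$. □

### 7.2 The Standard and Recentered Samplers

To prove Theorem 2(b), choose a unit vector $v$ with $Yv=0$, and let $f(\theta)=\log(v^\top T^{-1}v)$. In (2.1), $v^\top V/\sigma$ is standard normal and independent of the remaining components of $V$. The distance from $v^\top V$ to the span of those components is $1/|V^{-1}v|$. Under the posterior, therefore,

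$$v^\top T^{-1}v=\frac{\chi^2_{N-q}}{\sigma^2\chi^2_1},$$

with the three variables independent. It follows that $\operatorname{var}f\ge\operatorname{var}(\log\chi_1^2)=\pi^2/2$.

Given the latent variables of either sampler, $T^{-1}$ is Wishart with at least $m-q-1$ degrees of freedom. The conditional variance of $f$ is thus at most $\operatorname{var}(\log\chi^2_{m-q-1})\le2/(m-q-3)$. By (1.2), $t_{\rm rel}\ge\pi^2(m-q-3)/4\ge m$. □

## 8. LIMITATIONS AND OPEN PROBLEMS

Our bounds determine the worst-case exponent of $m$ for fixed $q$, but not the exact order. We do not know whether the factor $\sqrt{q+\log m}$ can be removed, or whether the exponential factor in Theorem 1(b) is needed. When $\sigma^2$ is unknown, we have bounded only the relaxation time, not the mixing time from an arbitrary start.

Balance is essential to our proof. With unequal $Z_i^\top Z_i$, each group is shrunk by a different matrix, and the representation in Lemma 1 is lost. The same representation uses the prior $|T|^{-1/2}$ and the unrestricted working parameter. It would be useful to know which unbalanced datasets still obey a square-root law, and whether a smaller working parameter can achieve one.

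## APPENDIX: TECHNICAL DETAILS FOR SECTION 4

By continuity of $\mu_j$ in $S$, we may assume that $S_q=\operatorname{diag}(s_1,\dots,s_q)$ is nonsingular. For $j\in\{q,q+1\}$, a $q\times(N-j)$ corner $A$ of a uniform orthogonal matrix has density proportional to $|I-AA^\top|^{(j-q-1)/2}$ on $\|A\|<1$ (Eaton 1989, chap. 7). Under $\mu_j$, therefore, $\Lambda=\Xi\Xi^\top$, where $\Xi$ is $q\times(N-j)$ with density proportional to

$$e^{-\|\Xi\|_F^2/2}\,|S_q^2-\Xi\Xi^\top|^{(j-q-1)/2}\qquad\text{on }\ \|S_q^{-1}\Xi\|<1. \tag{A.1}$$

For $j=q+1$, this is a standard normal distribution conditioned on a symmetric convex set.

Apply the same matrices $M$ to a nested pair $\mathcal E\subset\tilde{\mathcal E}$ of dimensions $q$ and $q+1$. This is a Feller chain on a compact space, so it has an invariant distribution. By Lemma 2, its marginals are $\mu_q$ and $\mu_{q+1}$. We work under this joint distribution. If $v$ is a unit vector in $\tilde{\mathcal E}\cap\mathcal E^\perp$, then, identifying $Sv$ with a vector of $\mathbb R^q$,

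$$\Lambda(\mathcal E)=\Lambda(\tilde{\mathcal E})+(Sv)(Sv)^\top. \tag{A.2}$$

### I. Proof of Lemma 4

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda(\mathcal E)$, with $\lambda_2=0$ if $q=1$. By (A.2) and interlacing, $\lambda_2\le\|\Lambda(\tilde{\mathcal E})\|$. Symmetric convex sets are nonnegatively correlated under a centered normal distribution (Royen 2014). The conditioning in (A.1) can therefore only lighten the upper tail of $\|\Xi\|$, and

$$\Pr\{\lambda_2>(\sqrt N+\sqrt q+\sqrt{2u})^2\}\le e^{-u}. \tag{A.3}$$

Now condition on the eigenvectors of $\Lambda(\mathcal E)$ and on all its eigenvalues but the first. By (A.1) and the usual Jacobians, $\lambda_1$ has density proportional to $\omega(\lambda)(\lambda_0-\lambda)^{-1/2}$ on an interval $(\lambda_2,\lambda_0)$, where

$$\omega(\lambda)=\lambda^{(N-2q-1)/2}e^{-\lambda/2}\prod_{l=2}^q(\lambda-\lambda_l).$$

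Here we have used that $|S_q^2-\Lambda|$ is affine in $\lambda_1$.

Put $d=8(\sqrt{uN}+u)$ and $\lambda_*=\max(\lambda_2,N)+d$. For $\lambda\ge\lambda_*$,

$$(\log\omega)'(\lambda)\le-\frac d{2(N+d)}+\frac qd\le-\frac{3u}d .$$

Let $L=(\lambda_0-\lambda_*)/d$. If $L\le2$, then $\lambda_1\le\lambda_*+2d$. Otherwise, comparison with the mass of $(\lambda_*,\lambda_*+d)$ bounds the conditional probability that $\lambda_1>\lambda_*+2d$ by

$$\sqrt L\int_2^L\frac{e^{-3u(x-1)}}{\sqrt{L-x}}\,dx\le e^{2-u}\sqrt L\int_0^L\frac{e^{-2x}}{\sqrt{L-x}}\,dx\le Ce^{-u}.$$

Combining this with (A.3) proves the lemma. □

### II. Proof of Lemma 6

The standard normal measure of $e^{z/2}\mathcal C$ is a log-concave function of $z$ for every symmetric convex set $\mathcal C$ (Cordero-Erausquelin, Fradelizi, and Maurey 2004). With $z=\log\sigma^{-2}$, the set in (A.1) has this form. Let $\phi(z)$ be the logarithm of its measure when $j=q+1$. Rescaling and differentiating give

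$$2\phi'=q(N-q-1)-u_{q+1},\qquad4\phi''=\operatorname{var}\{\operatorname{tr}\Lambda(\tilde{\mathcal E})\}-2u_{q+1}.$$

Since $\phi'\ge0$ and $\phi''\le0$, the assertions about $u_{q+1}$ follow, and $\operatorname{var}\{\operatorname{tr}\Lambda(\tilde{\mathcal E})\}\le2qN$. By (A.2), it remains to prove that $\mathrm E|Sv|^4\le CqN$.

Write $\alpha=\alpha(v)\in[0,1]$, $\eta=\sqrt{q/N}$, and $\vartheta=(\|\Lambda(\mathcal E)\|/N-1)_+$. Lemma 4 gives $(\mathrm E\vartheta^6)^{1/6}\le C\eta$. After one step, $v$ is replaced by $v^+/|v^+|$. By Lemma 5, $\alpha/(1-\alpha)$ is then replaced by $\chi^2_q(\delta)/\chi^2_{N-2q}$. Stationarity and (4.1) yield

$$\mathrm E(\alpha^2+2\alpha^3)\le\mathrm E\Big(\frac\alpha{1-\alpha}\Big)^2\le\mathrm E\Big(\frac{\|\Lambda(\mathcal E)\|\alpha+q+2}{N-2q-4}\Big)^2\le\mathrm E(\alpha+C\vartheta\alpha+C\eta^2)^2 .$$

Cancel $\mathrm E\alpha^2$, and put $x=(\mathrm E\alpha^3)^{1/3}$. Hölder's inequality gives $x^3\le C(\eta x^2+\eta^2x+\eta^4)$, so $x\le C\eta$. Finally, by (4.1) and Hölder's inequality,

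$$\mathrm E|Sv|^4\le\{\mathrm E\|\Lambda(\mathcal E)\|^6\}^{1/3}x^2\le CN^2\eta^2=CqN.\qquad\square$$
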